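\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sh}{\hat{S}}
\newcommand{\snr}{\textsc{snr}}
\newcommand{\sdr}{\textsc{sdr}}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\rms}{rms}

\begin{document}

\title{The Price of Additive Decoding in Gaussian Joint Source-Channel Coding
with Minimal Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One Gaussian sample is sent in $n$~uses of a Gaussian channel under an average
power constraint. We ask how small the mean-squared error can be if the encoder
is arbitrary but the decoder, like that of Kleiner and Rimoldi, adds up
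functions of the individual channel outputs. In the high-SNR limit, the best
such scheme needs between $0.73n$ and $0.77n$ times the power of the Shannon
bound once $n$ is large. At fixed SNR and $n\to\infty$, its error is
$\exp\{-(1/2+o(1))\sqrt{\snr\cdot n\log n}\}$. More generally, for decoders
that add up functions of at most $m$~outputs each, we determine the required
power to within absolute constant factors for every $n$, every $m$ and every
distortion.
\end{abstract}

\section{Introduction}

This paper concerns the transmission of a single Gaussian sample $S$ by means of
$n$~uses of a Gaussian channel. An encoder $f$ produces $X=f(S)\in\R^n$, and a
decoder $g$ forms the estimate $\Sh=g(Y)$ from $Y=X+Z$. We normalize so that
$S,Z_1,\dots,Z_n$ are independent standard Gaussians, and we put
$\snr=\E\|X\|^2/n$ and $\sdr=1/\E[(S-\Sh)^2]$. All maps are Borel and logarithms
are natural.

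Shannon's converse (see \cite{CoverT}) says that a mean-squared error (MSE) of
at most $D=e^{-2R}$ requires
\begin{equation}
  \label{eq:shannon}
  \snr\ge e^{2R/n}-1 .
\end{equation}
Kleiner and Rimoldi~\cite{KR09} analyzed a simple scheme whose SDR, for
fixed~$n$, is of order $\snr^n/(\log\snr)^{n-1}$, so that it has the exponent
allowed by~\eqref{eq:shannon}. Its decoder estimates one digit of $S$ from each
channel output and takes a weighted sum. It is thus \emph{additive}:
\begin{equation}
  \label{eq:additive}
  g(y)=g_1(y_1)+\dots+g_n(y_n).
\end{equation}
In~\cite{KR10} they kept their encoder and proved that no other decoder improves
the order of the SDR. We take up the complementary question: keeping the
form~\eqref{eq:additive}, how far can the performance be improved by the best
choice of $f$ and of the~$g_i$?

We treat this as the first case of a hierarchy. A decoder has \emph{order}~$m$
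if it is a finite sum of real functions, each depending on at most $m$ of the
outputs. The sets of outputs involved may overlap. Examples are polynomials of
degree~$m$, and decoders that estimate each digit of $S$ after reading at most
$m$~outputs, even adaptively chosen ones. Order~$1$ is~\eqref{eq:additive}, and
every decoder has order~$n$. Let $P_m(n,R)$ be the infimum of $\snr$ over all
encoders and all decoders of order~$m$ with MSE at most $e^{-2R}$, and define
the \emph{power penalty}
\begin{equation*}
  \Gamma_m(n,R)=\frac{P_m(n,R)}{e^{2R/n}-1}\ge1 .
\end{equation*}
Our results are the following. (The conventions for constants and asymptotic
notation are in Appendix~\ref{app:notation}.)

\begin{theorem}
  \label{thm:general}
  There are absolute constants $c,C>0$ such that for all $1\le m\le n$ and all
  $R>0$, with $r=\min(R,n)$,
  \begin{equation*}
    c\left(1+\frac{r}{m\log(en/r)}\right)\le\Gamma_m(n,R)\le
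    C\left(1+\frac{r}{m\log(en/r)}\right).
  \end{equation*}
\end{theorem}

For $R\ge n$ the penalty is therefore of order $n/m$. In this range, a power gap
that stays bounded as $n$ grows is possible if and only if $m$ is at least a
fixed fraction of~$n$. For additive decoders we obtain much more precise
constants in two regimes.

\begin{theorem}
  \label{thm:high}
  As $n\to\infty$,
  \begin{equation*}
    \left(\frac2e-o(1)\right)n\le\liminf_{R\to\infty}\Gamma_1(n,R)\le
    \limsup_{R\to\infty}\Gamma_1(n,R)\le
    \left(\frac1{e\log^22}+o(1)\right)n .
  \end{equation*}
\end{theorem}

The two constants, $0.7357\ldots$ and $0.7656\ldots$, are less than $0.18$~dB
apart.

\begin{theorem}
  \label{thm:low}
  If $n\to\infty$, $R/\log n\to\infty$ and $R/n\to0$, then
  \begin{equation}
    \label{eq:low}
    nP_1(n,R)=(8+o(1))\frac{R^2}{\log(n/R)} .
  \end{equation}
  In particular, for fixed $\snr>0$ and $n\to\infty$, the supremum of the SDR
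  over all schemes with an additive decoder satisfies
  \begin{equation}
    \label{eq:fixedsnr}
    \log\sdr=\left(\tfrac12+o(1)\right)\sqrt{\snr\cdot n\log n}.
  \end{equation}
\end{theorem}

For comparison, \eqref{eq:shannon} allows $\log\sdr=n\log(1+\snr)$.

Mappings from one source sample to several channel uses go back to
Shannon~\cite{Shannon}, and Ziv~\cite{Ziv} bounded their performance by reducing
estimation to binary hypothesis testing. Lower bounds that hold for every
finite-dimensional scheme were given by Ingber et al.~\cite{Ingber} and by
Tridenski, Zamir and Ingber~\cite{Tridenski}. By the case $m=n$ of
Theorem~\ref{thm:general}, no bound that applies to all decoders can exhibit
more than a constant power penalty.

The closest earlier work is that of Taherzadeh and
Khandani~\cite[Theorem~8]{TK}, who removed the factor $(\log\snr)^{n-1}$. They
deal out the bits of a uniform source to the channel uses in turn and place
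wider gaps around the more significant bits. Their code can be decoded
additively and has MSE at most $c_n\snr^{-n}$. The constant $c_n$ in their proof
contains a factor $2^{8n^2}$, which corresponds to a power penalty exponential
in~$n$. Our high-SNR schemes are built on their idea. We reach the penalty of
Theorem~\ref{thm:high} by resizing the gaps and by adding a form of
constellation shaping that an additive decoder can undo. The recent scheme of
Maddah-Ali and Mohajer~\cite{MM} for unknown SNR also has an additive decoder,
so our lower bounds apply to it as well.

Restrictions on complexity have been studied in neighboring problems. Sahai and
Grover~\cite{SG} bound the bit error probability of a digital code in terms of
the number of outputs from which each bit is decoded. Como, Fagnani and
Zampieri~\cite{CFZ} find subexponential decay of the error, reminiscent
of~\eqref{eq:fixedsnr}, when a real number is sent over a digital channel with a
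low-complexity code. Functions of order~$m$ are known in statistics as functions
of low coordinate degree~\cite{Hopkins,Kunisky}, and Lemma~\ref{lem:lowdeg}
below uses the likelihood ratio expansion from that literature.

To our knowledge, the three theorems are the first to determine what additive or
low-order decoding costs in this problem. The lower bounds assume nothing about
the encoder. In particular, it need not be based on digits.

\section{A Scheme with an Additive Decoder for High SNR}
\label{sec:high}

In this section we prove the upper bound of Theorem~\ref{thm:high}. We write
$\rms(W)=(\E[W^2])^{1/2}$. All our error analyses rest on the triangle
inequality for $\rms$ and on the bound $\Pr[|Z_1|\ge a]\le e^{-a^2/2}$ for
$a\ge0$.

\subsection{Encoder}

The first ingredient is a scalar constellation. Given an integer $h\ge1$ and
\emph{gaps} $3\le d_0\le\dots\le d_h$, define points $x(u)$, $u\in\Z$, by
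$x(0)=0$ and
\begin{equation*}
  x(u)-x(u-1)=d_k,\quad
  \text{where $k\le h$ is maximal such that $2^k$ divides $u$.}
\end{equation*}
The pattern repeats after $2^h$ points, with period
\begin{equation}
  \label{eq:period}
  p=d_h+\sum_{k=0}^{h-1}2^{h-k-1}d_k .
\end{equation}
If $u=2^ht+\sum_{k<h}2^kb_k$ with $t\in\Z$ and $b_k\in\{0,1\}$, we call $t$ the
\emph{top digit} and $b_0,\dots,b_{h-1}$ the \emph{bits} of the point.

\begin{lemma}
  \label{lem:const}
  Let $\hat t$ and $\hat b_k$ be the top digit and the bits of the point
  $x(\hat u)$ nearest to $x(u)+Z_1$. Then
  \begin{enumerate}
    \item $tp\le x(u)\le(t+1)p-d_h$;
    \item $\hat b_k\ne b_k$ implies $|Z_1|\ge d_k/2$;
    \item $\rms(\hat t-t)\le e^{-d_h^2/32}$.
  \end{enumerate}
\end{lemma}

\begin{IEEEproof}
  Point~1 follows from the definition. For the others, note that
  $|x(\hat u)-x(u)|\le2|Z_1|$. If $\hat b_k\ne b_k$, the interval
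  $(\min(u,\hat u),\max(u,\hat u)]$ contains a multiple of~$2^k$, so the two
  points are at least $d_k$ apart. The same interval contains $|\hat t-t|$
  multiples of~$2^h$. Hence $|\hat t-t|\le2|Z_1|/d_h$, and $\hat t=t$ unless
  $|Z_1|\ge d_h/2$. By the Cauchy--Schwarz inequality,
  $\E[(\hat t-t)^2]\le(4\sqrt3/d_h^2)e^{-d_h^2/16}$, and $4\sqrt3<9\le d_h^2$.
\end{IEEEproof}

The second ingredient lets us confine $n-1$ top digits to any prescribed set,
such as a ball, while still recovering the information by a sum.

\begin{lemma}
  \label{lem:shape}
  Let $T\subset\Z^{n-1}$ have $M$ elements, $1\le M<\infty$. There are maps
  $v_1,\dots,v_n\colon\Z\to\Z$ with $|v_i(t+1)-v_i(t)|\le M$ for all~$t$, such
  that every $z\in\Z$ can be written as $z=\sum_{i=1}^nv_i(t_i)$ with
  \begin{equation*}
    (t_1,\dots,t_{n-1})\in T\quad\text{and}\quad
    |t_n|\le(1+\log_2M)(|z|/M+n).
  \end{equation*}
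\end{lemma}

\begin{IEEEproof}
  See Appendix~\ref{app:shape}.
\end{IEEEproof}

Fix a large~$n$, and let the available power $P$ be sufficiently large in terms
of~$n$. Define $h$ by $n^4\le\sqrt P/2^h<2n^4$, and put
\begin{equation*}
  \gamma_j=4\sqrt{j(\log2+1/n)},\qquad j\ge1 .
\end{equation*}
Channel use $i\in\{1,\dots,n\}$ employs the constellation with gaps
$d_k=\gamma_{i+kn}$ for $k<h$ and $d_h=h$. These are nondecreasing when $P$ is
large. By~\eqref{eq:period}, its period $p_i$ satisfies $p_i\ge2^h$ and
\begin{equation}
  \label{eq:ai}
  \lim_{P\to\infty}\frac{p_i}{2^h}=a_i,\qquad\text{where}\quad
  a_i=\sum_{k\ge0}2^{-k-1}\gamma_{i+kn}\le C\sqrt n .
\end{equation}

Let $T$ consist of those $(t_1,\dots,t_{n-1})$ for which the box
$\prod_{i<n}[t_ip_i,(t_i+1)p_i)$ meets the centered ball of radius
$\sqrt{(n-1)P}$ in $\R^{n-1}$. On $T$ we have $|t_i|\le2n^{9/2}+1$, so
$M=|T|\le(7n^5)^n$. Set $\Delta=1/(2^{nh}M)$ and expand
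\begin{equation*}
  \lfloor S/\Delta\rfloor=2^{nh}z+\sum_{j=1}^{nh}2^{j-1}B_j,\qquad
  z=\lfloor MS\rfloor,\quad B_j\in\{0,1\}.
\end{equation*}
The encoder represents $z$ by $t_1,\dots,t_n$ as in Lemma~\ref{lem:shape}. In
channel use~$i$ it sends the point with top digit $t_i$ and bits $b_k=B_{i+kn}$.

To check the power, note that $p_i\le Cn^{-7/2}\sqrt P$ by~\eqref{eq:ai}. The
vector $(X_1,\dots,X_{n-1})$ lies in a box that meets the ball, so its norm is
at most $\sqrt{(n-1)P}+Cn^{-3}\sqrt P$. Furthermore $|X_n|\le(|t_n|+1)p_n$ and
$|t_n|\le Cn(\log n)(|S|+1+n)$. Together,
\begin{equation*}
  \E\|X\|^2\le\left(n-1+Cn^{-5/2}+Cn^{-3}\log^2n\right)P\le nP
\end{equation*}
when $n$ is large.

\subsection{Decoder}

The decoder rounds each $Y_i$ to the nearest point of the $i$th constellation,
reads off its top digit and its bits, and outputs
\begin{equation*}
  \Sh=\Delta\sum_{i=1}^n\left(2^{nh}v_i(\hat t_i)+
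  \sum_{k=0}^{h-1}2^{i+kn-1}\hat B_{i+kn}\right).
\end{equation*}
The $i$th term depends on $Y_i$ alone, so this decoder is additive.

\subsection{Error Analysis}

\begin{lemma}
  \label{lem:err}
  For $n\ge3$ and all sufficiently large~$P$, $\rms(S-\Sh)\le n\Delta$.
\end{lemma}

\begin{IEEEproof}
  The quantization error is at most~$\Delta$. By Lemma~\ref{lem:const},
  $\rms(\hat B_j-B_j)\le e^{-\gamma_j^2/16}=2^{-j}e^{-j/n}$. Since also
  $|v_i(\hat t_i)-v_i(t_i)|\le M|\hat t_i-t_i|$, we get
  \begin{equation*}
    \frac{\rms(S-\Sh)}{\Delta}\le
    1+\frac12\sum_{j\ge1}e^{-j/n}+n2^{nh}Me^{-h^2/32}.
  \end{equation*}
  The second term is at most $n/2$. The third vanishes as $P\to\infty$, because
  $h\to\infty$ while $M$ stays bounded.
\end{IEEEproof}

\subsection{Achieving the Penalty of Theorem~\ref{thm:high}}

The boxes indexed by $T$ cover the ball. By Stirling's formula for its volume,
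$M\prod_{i<n}p_i\ge cn^{-1/2}(2\pi eP)^{(n-1)/2}$. Let $\bar a$ be the geometric
mean of $a_1,\dots,a_n$. Using Lemma~\ref{lem:err}, \eqref{eq:ai}, $a_n\ge1$ and
$2^h>\sqrt P/(2n^4)$, we obtain for all large~$P$
\begin{equation}
  \label{eq:msehigh}
  \E[(S-\Sh)^2]\le n^{C}\left(\frac{\bar a^2}{2\pi eP}\right)^n .
\end{equation}
Apply the inequality of arithmetic and geometric means to the numbers
$2^{-i/n}a_i$. This leads to a Riemann sum:
\begin{align*}
  \bar a&\le2^{\frac{n+1}{2n}}\cdot\frac1n\sum_{i=1}^n2^{-i/n}a_i
  =2^{\frac{n+1}{2n}}\cdot\frac1{2n}\sum_{j\ge1}2^{-j/n}\gamma_j\\
  &=(1+o(1))\,2\sqrt{2n\log2}\int_0^\infty2^{-x}\sqrt x\,dx
  =(1+o(1))\frac{\sqrt{2\pi n}}{\log2}.
\end{align*}
Given a large~$R$, choose $P$ so that the right side of~\eqref{eq:msehigh}
equals $e^{-2R}$. Then $Pe^{-2R/n}\le(1+o(1))\,n/(e\log^22)$, where $o(1)$
depends only on~$n$. This is the upper bound of Theorem~\ref{thm:high}.

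\section{Schemes for the Remaining Regimes}

\subsection{High Rates and Arbitrary Order}

A decoder of order~$m$ can correct errors within blocks of $m$ channel uses,
which permits smaller gaps.

\begin{proposition}
  \label{prop:dense}
  For all $1\le m\le n$ and $R>0$, $P_m(n,R)\le C(n/m)e^{2R/n}$.
\end{proposition}

\begin{IEEEproof}
  Divide the channel uses as evenly as possible into $\lceil n/m\rceil$ blocks.
  Their lengths $m_j$ lie in $[m/4,m]$. For each block~$j$ and each $k\ge0$, the
  greedy (Gilbert--Varshamov) construction gives a binary code of length~$m_j$,
  with distances greater than $m_j2^{-k-1}$, of size
  \begin{equation*}
    M_{k,j}\ge2^{m_j(1-H_2(2^{-k-1}))},
  \end{equation*}
  where $H_2$ is the binary entropy in bits. The sum
  $c_0=\sum_{k\ge0}H_2(2^{-k-1})$ is finite. Let
  $h=\lceil c_0+2+R/(n\log2)\rceil$ and $M=\prod_{k<h}\prod_jM_{k,j}$, so that
  $4e^R\le M\le2^{nh}$.

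  Expand $\lfloor M(S-\lfloor S\rfloor)\rfloor$ in the mixed radix system with
  radices $M_{k,j}$, where digits with smaller $k$ are less significant. Digit
  $(k,j)$ selects a word of the corresponding code, and this word supplies bit
  $b_k$ for the channel uses of block~$j$. The top digit is $\lfloor S\rfloor$
  in the first channel use and $0$ in all others. The gaps are given by
  \begin{equation*}
    d_k^2=2^{10}(n/m)2^k(k+1)\quad(k<h),\qquad d_h^2=2^{10}n2^h(h+1).
  \end{equation*}
  By~\eqref{eq:period}, $p-d_h\le C2^h\sqrt{n/m}$ and $p\le C2^h\sqrt n$.
  Lemma~\ref{lem:const} gives $|X_1|\le(|S|+2)p$ and $0\le X_i\le p-d_h$ for
  $i>1$. Thus $\snr\le C(n/m)4^h\le C(n/m)e^{2R/n}$.

  The decoder rounds each output to the nearest constellation point. It takes
  $\hat t_1$ as the integer part, decodes each digit $(k,j)$ to the nearest
  codeword in Hamming distance, and adds the results with their weights. It has
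  order~$m$.

  If digit $(k,j)$ is wrong, then more than $m_j2^{-k-2}\ge m2^{-k-4}$ of its
  bits are wrong. By Lemma~\ref{lem:const} this forces
  $\|Z\|^2\ge16n(k+1)$. Since $\E[e^{\|Z\|^2/4}]=2^{n/2}$, the latter event has
  probability at most $e^{-3n(k+1)}$. The digits with a given~$k$ together
  contribute a number in $[0,2^{n(k+1)}/M)$ to the estimate. Therefore
  \begin{equation*}
    \rms(S-\Sh)\le\frac1M+\frac1M\sum_{k\ge0}\bigl(2e^{-3/2}\bigr)^{n(k+1)}
    +e^{-d_h^2/32}\le\frac3M\le e^{-R},
  \end{equation*}
  as required.
\end{IEEEproof}

\subsection{Low Rates}

When $R$ is small compared with~$n$, we convey digits by the positions of
pulses. Let $R\ge R_0$, a sufficiently large absolute constant. Clip $S$ to
$[-3\sqrt R,3\sqrt R]$ and quantize it uniformly with step $\Delta=e^{-R}/3$.
The result is an index $N\in\{0,\dots,M-1\}$ with
$\log M=R+O(\log R)\le2R$. The clipping error has $\rms$ at most
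$\sqrt2e^{-9R/4}\le\Delta$, and the quantization error is at most~$\Delta$. To
reach MSE $e^{-2R}$ it is thus enough to produce a real-valued estimate $\hat N$
with $\rms(\hat N-N)\le1$, because an affine function of $\hat N$ has the same
order as~$\hat N$.

\begin{proposition}
  \label{prop:pulse}
  Under the hypotheses of Theorem~\ref{thm:low},
  $nP_1(n,R)\le(8+o(1))R^2/\log(n/R)$.
\end{proposition}

\begin{IEEEproof}
  Let $q=\lfloor n/R\rfloor$ and $J=\lceil\log M/\log q\rceil$. Then
  $q\to\infty$, $J=(1+o(1))R/\log q\to\infty$, and eventually $Jq\le n$. Write
  $N=\sum_{j=0}^{J-1}q^jN_j$ in base~$q$. Give digit~$j$ its own $q$ channel
  uses, with outputs $Y_{j,0},\dots,Y_{j,q-1}$. Send the amplitude
  \begin{equation*}
    \alpha_j=4\sqrt{(j+2)\log q+\log J}
  \end{equation*}
  in position $N_j$ and zero in the others. The decoder
  \begin{equation*}
    \hat N=\sum_{j=0}^{J-1}\sum_{a=0}^{q-1}aq^j\,
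    \mathbf 1\{Y_{j,a}>\alpha_j/2\}
  \end{equation*}
  is additive. Each indicator is wrong with probability at most
  $e^{-\alpha_j^2/8}$, so
  $\rms(\hat N-N)\le\sum_jq^{j+2}e^{-\alpha_j^2/16}=1$. The energy is
  $\sum_j\alpha_j^2=(8+o(1))J^2\log q$.
\end{IEEEproof}

\begin{proposition}
  \label{prop:sparse}
  If $1\le m\le n$ and $R_0\le R\le n/80$, then
  \begin{equation*}
    nP_m(n,R)\le CR\left(1+\frac{R}{m\log(en/R)}\right).
  \end{equation*}
\end{proposition}

\begin{IEEEproof}
  Let $q=\lfloor n/(5R)\rfloor\ge16$ and $\ell=\min(m,\lceil R/\log q\rceil)$.
  The greedy construction gives a $q$-ary code of length~$\ell$, any two words
  of which agree in at most $\ell/2$ places, of size
  $K\ge q^\ell/(2^\ell q^{\ell/2})\ge q^{\ell/4}$. In base~$K$ the index $N$
  needs at most $J=\lceil8R/(\ell\log q)\rceil$ digits. Map each digit to a
  codeword, and send each letter as a pulse of amplitude
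  $\alpha=16\sqrt{R/\ell}$ in one of $q$ positions. This takes
  $J\ell q\le(9R/\log q+1)q\le n$ channel uses. The energy is
  \begin{equation*}
    J\ell\alpha^2=256RJ\le256R\left(9+\frac{8R}{m\log q}\right),
  \end{equation*}
  which has the claimed size because $q^3\ge en/R$.

  For each digit position~$j$ and each candidate value $a<K$, let $I_{j,a}$
  indicate that the $\ell$ outputs in which $a$ would place its pulses add up to
  more than $3\ell\alpha/4$. This sum has variance~$\ell$. Its mean is
  $\ell\alpha$ if $a$ was sent, and at most $\ell\alpha/2$ otherwise. So
  $I_{j,a}$ is wrong with probability at most $e^{-\ell\alpha^2/32}=e^{-8R}$.
  Put $\hat N=\sum aK^jI_{j,a}$, where the sum runs over the fewer than $M$
  pairs with $0<aK^j<M$. This decoder has order at most~$m$, and
  $\rms(\hat N-N)\le M^2e^{-4R}\le1$.
\end{IEEEproof}

The upper bound of Theorem~\ref{thm:general} now follows. For $R<R_0$, uncoded
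transmission in a single channel use with a linear decoder needs energy
$e^{2R}-1\le CR$. For $R_0\le R\le n/80$ we use Proposition~\ref{prop:sparse}.
In both cases we divide by $n(e^{2R/n}-1)\ge2R$. For $R>n/80$ we have
$e^{2R/n}\le C(e^{2R/n}-1)$ and $r/\log(en/r)\ge cn$, so
Proposition~\ref{prop:dense} suffices.

\section{Lower Bounds for Arbitrary Encoders}

Throughout this section $(f,g)$ is any scheme with $\E\|X\|^2\le nP$, where
$P>0$, and with MSE at most $D=e^{-2R}$. We first extract many source values on
which the scheme behaves well.

\begin{lemma}
  \label{lem:test}
  For $0<\eta\le1$ there is a finite set $F\subset\R$ with $|F|\ge\eta e^R/2$,
  whose elements are at least $\sqrt D$ apart, such that every $s\in F$
  satisfies
  \begin{equation*}
    \|f(s)\|^2\le(1+\eta)nP\quad\text{and}\quad
    \E\bigl[(g(f(s)+Z)-s)^2\bigr]\le4D/\eta .
  \end{equation*}
\end{lemma}

\begin{IEEEproof}
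  By Markov's inequality, $S$ satisfies both conditions with probability at
  least $1-1/(1+\eta)-\eta/4\ge\eta/4$. The density of $S$ is at most
  $1/\sqrt{2\pi}$, so the set of such values has Lebesgue measure greater than
  $\eta/2$. Averaging over translates of the grid $\sqrt D\,\Z$, we find one
  that meets this set in at least $\eta e^R/2$ points.
\end{IEEEproof}

\subsection{Decoders of Arbitrary Order}

Two channel inputs that are close in every coordinate can be far apart in
Euclidean distance. The next lemma limits how much of that distance a decoder of
order~$m$ can use.

\begin{lemma}
  \label{lem:lowdeg}
  Let $g$ have order~$m$, and let $x,x'\in\R^n$ satisfy $|x_i-x_i'|\le d$ for
  all~$i$. If $\rms(g(x+Z)-s)\le\e$ and $\rms(g(x'+Z)-s')\le\e$, then
  \begin{equation*}
    |s-s'|\le2\e G,\qquad\text{where}\quad G=(en/m)^{m/2}e^{md^2/2}.
  \end{equation*}
\end{lemma}

\begin{IEEEproof}
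  We expand the likelihood ratio as in~\cite[Theorem~3.5]{Kunisky}. Put
  $\delta_i=x_i'-x_i$ and, for $A\subseteq\{1,\dots,n\}$,
  \begin{equation*}
    \Lambda_A=\prod_{i\in A}\bigl(e^{\delta_iZ_i-\delta_i^2/2}-1\bigr).
  \end{equation*}
  The factors are independent and have mean zero. Hence the $\Lambda_A$ are
  orthogonal, and $\E[\Lambda_A^2]=\prod_{i\in A}(e^{\delta_i^2}-1)$. A change
  of measure gives
  \begin{equation}
    \label{eq:expand}
    \E[g(x'+Z)]-s=\sum_A\E\bigl[(g(x+Z)-s)\Lambda_A\bigr].
  \end{equation}

  The terms with $|A|>m$ vanish. To see this, let $Z^{(B)}$ be $Z$ with the
  coordinates in $B$ replaced by those of one independent copy of~$Z$. Every
  summand of $g$ ignores some coordinate in~$A$, so
  $\sum_{B\subseteq A}(-1)^{|B|}(g(x+Z^{(B)})-s)=0$ identically. Multiply by
  $\Lambda_A$ and take expectations. Each term with $B\ne\emptyset$ has an
  independent factor of mean zero, so the term with $B=\emptyset$ is zero as
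  well.

  At most $(en/m)^m$ sets have $|A|\le m$, and each of them has
  $\E[\Lambda_A^2]\le e^{md^2}$. By orthogonality and the Cauchy--Schwarz
  inequality, \eqref{eq:expand} is at most $\e G$ in absolute value. Finally,
  $|\E[g(x'+Z)]-s'|\le\e\le\e G$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bound of Theorem~\ref{thm:general}]
  If $m\log(en/m)>r/2$, then $u=r/m$ satisfies
  $\log(en/r)>u/2-\log u\ge u/8$. In this case, and also if $r<10$, we have
  $r/(m\log(en/r))\le10$, and the claim follows from $\Gamma_m\ge1$. We may
  therefore assume $m\log(en/m)\le r/2$ and $r\ge10$. Let $d^2=r/(2m)$, so that
  $\log G\le r/2$.

  Take $F$ from Lemma~\ref{lem:test} with $\eta=1$. For $s\in F$, let
  $k(s)\in\Z^n$ be obtained by rounding each coordinate of $f(s)/d$ to a nearest
  integer. Rounding at most doubles absolute values, so
  \begin{equation*}
    \|k(s)\|^2\le\rho,\qquad\text{where}\quad\rho=8nP/d^2=16mnP/r .
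  \end{equation*}
  By Lemma~\ref{lem:lowdeg} with $\e=2\sqrt D$, at most $4G+1\le5G$ elements of
  $F$ share the same~$k(s)$. The number of vectors $k\in\Z^n$ with
  $\|k\|^2\le\rho$ is thus at least $e^R/(10G)\ge e^{R-3r/4}$. For any
  $\lambda>0$ it is also at most $e^{\lambda\rho}\theta(\lambda)^n$, where
  $\theta(\lambda)=\sum_{j\in\Z}e^{-\lambda j^2}$. Hence
  \begin{equation}
    \label{eq:count}
    \lambda\rho\ge R-3r/4-n\log\theta(\lambda).
  \end{equation}

  If $R\le3n$, take $\lambda=\log(24n/r)$. Since
  $\theta(\lambda)\le1+3e^{-\lambda}$ for $\lambda\ge1$, \eqref{eq:count} gives
  $\lambda\rho\ge r/8$, that is,
  \begin{equation*}
    nP\ge\frac{r^2}{128\,m\log(24n/r)} .
  \end{equation*}
  This proves the claim, as $n(e^{2R/n}-1)\le Cr$ in this range.

  If $R>3n$, then $r=n$, and we define $\lambda$ by
  $1+\sqrt{\pi/\lambda}=e^{R/n-1}$. Since
  $\theta(\lambda)\le1+\sqrt{\pi/\lambda}$, \eqref{eq:count} gives
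  $\lambda\rho\ge n/4$. Therefore
  $P\ge n(e^{R/n-1}-1)^2/(64\pi m)\ge c(n/m)e^{2R/n}$.
\end{IEEEproof}

\subsection{Additive Decoders Force Gaps}

The preceding proof used a single distance~$d$. To obtain precise constants we
show that an additive decoder forces gaps of many sizes into the input
alphabets, and we add up their costs.

From now on $g$ has the form~\eqref{eq:additive}, and $F$ is the set given by
Lemma~\ref{lem:test} with $\eta=1/n$. Thus $|F|\ge e^R/(2n)$, and on $F$ we have
$\|f(s)\|^2\le(n+1)P$ and conditional MSE at most $\e^2=4nD$. Let
$\X_i=\{f_i(s):s\in F\}$. For $\tau>0$, cut this finite set wherever two
consecutive points are more than $\tau$ apart, and call the pieces
\emph{$\tau$-clusters}.

\begin{lemma}
  \label{lem:cluster}
  Let $L\ge\max(\tau,1)$ and $F'\subseteq F$. Suppose that for every~$i$ the set
  $f_i(F')$ lies in one $\tau$-cluster of $\X_i$ and has diameter at most~$L$.
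  Then
  \begin{equation*}
    |F'|\le Cn^{3/2}Le^{\tau^2/16}.
  \end{equation*}
\end{lemma}

\begin{IEEEproof}
  For $s\in F$ the variables $g_i(f_i(s)+Z_i)$ are independent and their sum has
  variance at most~$\e^2$. Each is therefore square integrable (by Fubini's
  theorem), with variance at most~$\e^2$. Put $\mu_i(x)=\E[g_i(x+Z_i)]$ for
  $x\in\X_i$, and let $\sigma=\max(\tau,1)$.

  Consider $x,x'\in\X_i$ with $|x-x'|\le\sigma$. We use a two-point argument in
  the manner of~\cite{Ziv}. For every~$y$,
  \begin{equation*}
    (\mu_i(x)-\mu_i(x'))^2\le2(g_i(y)-\mu_i(x))^2+2(g_i(y)-\mu_i(x'))^2 .
  \end{equation*}
  Integrate this against the minimum of the densities of $x+Z_i$ and $x'+Z_i$.
  The right side gives at most~$4\e^2$. The minimum has total mass at least
  $\Pr[|Z_i|\ge\sigma/2]\ge ce^{-\tau^2/8}/\sigma$. It follows that
  \begin{equation*}
    |\mu_i(x)-\mu_i(x')|\le C\e\sqrt\sigma\,e^{\tau^2/16}.
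  \end{equation*}

  Two points of $f_i(F')$ are joined by a monotone chain in $\X_i$ with steps of
  length at most~$\sigma$. In a shortest such chain, any two consecutive steps
  cover more than~$\sigma$, so there are at most $2L/\sigma+1\le3L/\sigma$
  steps. Hence $\mu_i$ varies by at most $C\e Le^{\tau^2/16}$ on $f_i(F')$.
  Because $|s-\sum_i\mu_i(f_i(s))|\le\e$ on~$F$, the diameter of $F'$ is at most
  $Cn\e Le^{\tau^2/16}$. Its elements are at least $\sqrt D=\e/(2\sqrt n)$
  apart, and the lemma follows.
\end{IEEEproof}

\subsection{High SNR}

\begin{IEEEproof}[Proof of the lower bound of Theorem~\ref{thm:high}]
  Let $L=n^2$ and $I_k=[kL,(k+1)L)$ for $k\in\Z$. For $0<\tau\le n$, call a
  nonempty intersection of a $\tau$-cluster of $\X_i$ with some $I_k$ a
  \emph{cell}, and let $N_{i,k}(\tau)$ be the number of cells of $\X_i$
  in~$I_k$. This number exceeds by at most one the number of gaps longer than
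  $\tau$ between consecutive points of $\X_i\cap I_k$. All these gaps fit
  into~$I_k$, so
  \begin{equation*}
    \int_0^nN_{i,k}(\tau)\,d\tau\le n+L=(1+1/n)L .
  \end{equation*}
  Give each cell in $I_k$ the weight $w_k=\sup_{x\in I_k}e^{-x^2/(2P)}$, and let
  $W_i(\tau)=\sum_kw_kN_{i,k}(\tau)$. Since $L\sum_kw_k\le\sqrt{2\pi P}+2L$,
  \begin{equation}
    \label{eq:budget}
    \int_0^nW_i(\tau)\,d\tau\le(1+1/n)\bigl(\sqrt{2\pi P}+2n^2\bigr).
  \end{equation}

  Every $s\in F$ determines an $n$-tuple of cells, namely those containing
  $f_1(s),\dots,f_n(s)$. The product of their weights is at least
  $e^{-\|f(s)\|^2/(2P)}\ge e^{-(n+1)/2}$. By Lemma~\ref{lem:cluster}, at least
  $e^{R-\tau^2/16}/(Cn^{9/2})$ different tuples occur. Therefore
  \begin{equation*}
    \frac{e^{R-\tau^2/16-(n+1)/2}}{Cn^{9/2}}\le\prod_{i=1}^nW_i(\tau)
    \le\left(\frac1n\sum_{i=1}^nW_i(\tau)\right)^n .
  \end{equation*}
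  Take $n$th roots and integrate over $0<\tau\le n$. By~\eqref{eq:budget} and
  $\int_0^ne^{-\tau^2/(16n)}d\tau=(1-o(1))\,2\sqrt{\pi n}$, we find
  \begin{equation*}
    (1-o(1))\,2\sqrt{\pi n/e}\;e^{R/n}\le\sqrt{2\pi P}+2n^2,
  \end{equation*}
  where $o(1)$ depends only on~$n$. This holds for every scheme with an additive
  decoder, and hence with $P_1(n,R)$ in place of~$P$. Dividing by $e^{R/n}$ and
  letting $R\to\infty$ yields
  $\liminf_{R\to\infty}\Gamma_1(n,R)\ge(1-o(1))\,2n/e$.
\end{IEEEproof}

\subsection{Low Rates and Fixed SNR}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:low}]
  Proposition~\ref{prop:pulse} gives the upper bound in~\eqref{eq:low}. For the
  lower bound, write $\mathcal E=(n+1)P$. As $\log(n/R)\to\infty$, we may assume
  $\mathcal E\le R^2$. Then $\X_i\subset[-R,R]$, and Lemma~\ref{lem:cluster}
  applies with $L=4n$ for all $\tau\le4\sqrt R$.

  Let $U=f(s)$ with $s$ uniformly distributed on~$F$, and let $K_i$ be the
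  $\tau$-cluster that contains~$U_i$. Lemma~\ref{lem:cluster} bounds the
  probability of each value of $(K_1,\dots,K_n)$, so the entropies satisfy
  \begin{equation}
    \label{eq:entlow}
    \sum_{i=1}^nH(K_i)\ge H(K_1,\dots,K_n)\ge R-\tau^2/16-C\log n .
  \end{equation}

  To bound $H(K_i)$ from above, fix $0<\xi\le1/2$ and define
  \begin{equation*}
    \lambda=\log\frac n{\xi R},\qquad
    \omega(x)=\lambda\,\mathbf 1\{|x|>(1-\xi)\tau\}+\frac{x^2}{\xi^2\tau^2}.
  \end{equation*}
  Represent each cluster $K$ of $\X_i$ by a point $x_K\in K$ of least absolute
  value. The representatives are more than $\tau$ apart, so at most one lies in
  $[-\xi\tau,\xi\tau]$; call its cluster \emph{central}. Let $\ell(K)=0$ if $K$
  is central and $\ell(K)=\omega(x_K)$ otherwise. Then
  $\ell(K_i)\le\omega(U_i)$.

  If there is a central cluster, the $j$th representative on either side of it
  has absolute value greater than $(j-\xi)\tau$, and its cluster has
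  $\ell(K)\ge\lambda+(2j-1)^2$. If there is none, the $j$th representative on
  either side of the origin has absolute value at least $(j-1+\xi)\tau$, and its
  cluster has $\ell(K)\ge(2j-1)^2$. Since $2\sum_{j\ge1}e^{-(2j-1)^2}<1$, in
  both cases $\sum_Ke^{-\ell(K)}\le1+e^{-\lambda}$. Gibbs' inequality now gives
  \begin{equation*}
    H(K_i)\le\E[\ell(K_i)]+\log\sum_Ke^{-\ell(K)}
    \le\E[\omega(U_i)]+e^{-\lambda}.
  \end{equation*}

  Insert this into~\eqref{eq:entlow}, write $u=\tau^2$, and use
  $\|U\|^2\le\mathcal E$:
  \begin{equation*}
    R-\frac u{16}-C\log n\le
    \lambda\sum_{i=1}^n\Pr\bigl[U_i^2>(1-\xi)^2u\bigr]
    +\frac{\mathcal E}{\xi^2u}+\xi R .
  \end{equation*}
  Integration over $16\xi R\le u\le16R$ yields
  \begin{equation*}
    8(1-\xi)^2R^2-CR\log n\le
    \mathcal E\left(\frac\lambda{(1-\xi)^2}+\frac{\log(1/\xi)}{\xi^2}\right)
    +16\xi R^2 .
  \end{equation*}
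  For fixed $\xi$ we have $\lambda=(1+o(1))\log(n/R)\to\infty$, and
  $\log n=o(R)$ by hypothesis. Letting first $n\to\infty$ and then $\xi\to0$
  proves~\eqref{eq:low}.

  Finally, for $R=a\sqrt{n\log n}$ with fixed $a>0$, \eqref{eq:low} gives
  $P_1(n,R)\to16a^2$. At a fixed SNR and for large~$n$, the MSE $e^{-2R}$ is
  therefore achievable if $a<\sqrt{\snr}/4$ and not achievable if
  $a>\sqrt{\snr}/4$. This is~\eqref{eq:fixedsnr}.
\end{IEEEproof}

\begin{remark}
  The noise and the power constraint are invariant under rotations, so the three
  theorems are unchanged if the decoder may first apply an orthogonal transform
  to~$Y$. The lower bounds also hold under the stricter constraint
  $\E[X_i^2]\le P$ for each~$i$, which the scheme of~\cite{KR09} satisfies. For
  our schemes we have verified only the constraint on the average over~$i$.
  Decoders that apply a further nonlinear function to the sum are not covered.
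\end{remark}

\section{Conclusions}

Adding up separate estimates is enough to reach the optimal SNR exponent for
each fixed~$n$, but we have shown that it has a cost which no encoder can avoid.
At high SNR the required power is multiplied by a factor linear in~$n$. At fixed
SNR the logarithm of the SDR grows only like $\sqrt{n\log n}$. Letting each term
of the decoder depend on $m$ outputs reduces the high-SNR penalty to order
$n/m$, and no further.

We have not closed the gap of about $0.17$~dB in Theorem~\ref{thm:high}, and for
$m\ge2$ we have determined the penalty only up to absolute constant factors.

\appendices

\section{Proof of Lemma~\ref{lem:shape}}
\label{app:shape}

For $i<n$, choose the values of $v_i$ at the integers that occur as $i$th
coordinates in $T$ independently and uniformly from $\{0,\dots,M-1\}$, and let
$v_i$ be zero elsewhere. For two distinct elements of~$T$, the sums
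$\sum_{i<n}v_i(t_i)$ agree modulo $M$ with probability $1/M$. We can thus fix a
choice for which at most $2M$ ordered pairs in $T\times T$, the diagonal
included, have sums that agree modulo~$M$. By the Cauchy--Schwarz inequality,
the set $V$ of residues attained then has at least $M^2/(2M)=M/2$ elements.

A uniformly random translate of $V$ covers, on average, at least half of any
given set of residues. Choosing translates greedily, we obtain a set
$W\subseteq\{0,\dots,M-1\}$ with $|W|\le1+\log_2M$ such that $V+W$ contains all
residues.

Let $v_n$ enumerate $W+M\Z$ in increasing order, with $v_n(0)=\min W$.
Consecutive values differ by at most~$M$. Moreover
$\lfloor v_n(t)/M\rfloor=\lfloor t/|W|\rfloor$, whence
$|t|\le|W|(|v_n(t)|/M+1)$. Given $z\in\Z$, there is an element of $T$ for which
$z-\sum_{i<n}v_i(t_i)$ lies in $W+M\Z$, and so equals $v_n(t_n)$ for some~$t_n$.
Since $|v_n(t_n)|\le|z|+(n-1)M$, the bound on $|t_n|$ follows.
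\hfill\IEEEQED

\section{Constants and Asymptotic Notation}
\label{app:notation}

The letters $c$ and $C$ stand for positive absolute constants, whose values may
differ from one occurrence to the next. They never depend on $n$, $m$, $R$, $P$
or the scheme, and neither do the constants implied by $O(\cdot)$. The symbol
$o(1)$ denotes a quantity that tends to zero as $n\to\infty$. In
Theorem~\ref{thm:high} the limit in $R$ is taken first, and in
Theorem~\ref{thm:low} $R$ is a function of~$n$.

\end{document}
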